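\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bad}{\mathcal{B}}

\begin{document}

\title{One sample is enough: asymptotically optimal P2P sharing of long files in busy swarms with non-altruistic peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A peer that downloads at most one chunk per contact, and makes contacts at rate one, needs mean time at least $k$ to collect a file of $k$ chunks. We show that this bound is asymptotically attained in an open P2P system with a single ordinary seed, where peers arrive empty and leave as soon as they finish. In our protocol a peer samples one random peer at a time and remembers nothing except the chunks it holds. It uses no coding, no chunk counts and no knowledge of the arrival rate $\lambda$. For every $k\ge4$ the system is stable at every $\lambda>0$, and for every $\lambda\ge k^{-1/3}$ its mean sojourn time is at most $k+Ck^{5/6}\log k$, where $C$ is an absolute constant. The protocol treats four chunks specially and downloads all the others greedily at random.
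\end{abstract}

\section{Introduction}

A peer-to-peer (P2P) system such as BitTorrent \cite{cohen} is meant to let every user download at full speed, however many users there are, because each of them brings as much upload capacity as it consumes. This capacity is useful only if peers hold chunks that other peers lack. When contacts are random and peers leave on completion, that can fail badly. Hajek and Zhu \cite{hz} showed that if a useful chunk is always transferred when there is one, the system is unstable as soon as the arrival rate exceeds the upload rate of the seed. One chunk becomes rare, and the peers that lack only this chunk accumulate without bound.

Stability returns if completed peers stay long enough to upload one more chunk on average \cite{zh}. Massouli\'e and Vojnovi\'c \cite{mv} obtained nearly optimal download times in a deterministic large system limit, assuming that every peer is handed a first chunk on arrival. The first remedy needs altruism, and the second needs a server whose capacity grows with the demand.

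O\u{g}uz, Anantharam and Norros \cite{oan} proved that stability needs neither. In their common chunk protocol, a peer decides on its first and last downloads by a vote among three sampled peers. They later proved stability of the earlier three-sample rule of \cite{reittu,nre} as well \cite{oan2}. Three is the smallest sample that supports such a vote. Since the resulting rule can hold peers back for a long time, \cite{oan} proposed larger samples as a way to buy performance at the expense of locality, and asked how the mean sojourn time depends on the protocol and on the sample size.

Later protocols have simulated sojourn times close to the number $k$ of chunks, but their guarantees are much weaker. Group suppression is proved stable in \cite{bw} for two chunks. Mode suppression \cite{rps} has a mean sojourn time that stays bounded as the arrival rate grows, but it uses the chunk counts of the whole network. Its one-sample variant estimates these counts from memory, and the stability of that variant is left open in \cite{rps}. Khan, Moharrami and Subramanian \cite{kms}, who also use global counts, bound the mean sojourn time by a polynomial of degree six in $k$ and observe linear growth in simulations. These three papers use contact models that differ slightly from that of \cite{oan}. We know of no earlier proof, even with global information, that an uncoded stochastic system with empty arrivals, immediate departures and one ordinary seed can have mean sojourn time $k+o(k)$ at arbitrarily large arrival rates.

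We prove this in the model of \cite{oan}, for a rule that looks at a single sampled peer and has no memory. For $k\ge4$ the system is stable at every arrival rate $\lambda$, and its stationary sojourn time $T$ satisfies
\begin{equation}\label{headline}
 k\le \E T\le k+Ck^{5/6}\log k\qquad\text{for all }\lambda\ge k^{-1/3},
\end{equation}
with an absolute constant $C$. The lower bound holds for every protocol. So for long files and this range of arrival rates there is, to first order, no trade-off between locality and performance. Larger samples, a tracker, coding and altruistic peers together could save only a vanishing fraction of the download time.

Section \ref{model} gives the model and section \ref{solution} the protocol. The proof is in section \ref{proof}. Like \cite{rps,kms}, we derive bounds on means from drift inequalities. An additional step is needed to get the leading constant, because it is not enough that every chunk be common: almost every contact has to be useful. We show that for every moderately large set of chunks, only a few peers lack the whole set. One Lyapunov function handles all these sets at once. Section \ref{performance} deduces (\ref{headline}) and its consequences.

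\section{Problem definition}\label{model}

We use the model of \cite{oan}, with the sample size reduced from three to one. The file consists of chunks $1,\dots,k$, where $k\ge4$. The \emph{profile} of a peer is the set of chunks it holds.
\begin{itemize}
\item One seed holds the whole file and never leaves. Other peers arrive as a Poisson process of rate $\lambda$, with empty profiles.
\item Each of these peers has an independent Poisson clock of rate $1$. At each tick it samples one \emph{contact} uniformly from all peers present, including itself and the seed.
\item It may then download from the contact, instantaneously, one chunk that it lacks.
\item It leaves at the moment it obtains its $k$th chunk.
\end{itemize}
Every peer, the seed included, is sampled at a total rate below $1$. We require the download rule to be \emph{memoryless}: the decision depends only on the two profiles and on fresh coin tosses. The rule may depend on $k$ but not on $\lambda$.

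The numbers of peers with each profile form a Markov process. We write $\mathbf{0}$ for the state in which the seed is alone, and take as state space the set of states reachable from $\mathbf{0}$. The system is \emph{stable} if this process is positive recurrent. In that case $T$ denotes the sojourn time of a peer that arrives to the stationary system. A peer cannot leave before its $k$th tick, so $\E T\ge k$.

\section{Solution: Two-route protocol}\label{solution}

\begin{defn}
Chunks $1,2,3,4$ are \emph{markers}, and the others are \emph{bulk chunks}. A \emph{hub} is a peer that holds both markers $1$ and $2$. In particular the seed is a hub. The two \emph{routes} are the orderings $(1,2,3,4)$ and $(2,4,1,3)$ of the markers.
\end{defn}

The protocol has one parameter $p\in(0,1]$. At a tick, a peer acts as follows.
\begin{itemize}
\item If it lacks a bulk chunk, it downloads a chunk chosen uniformly from the bulk chunks that it lacks and the contact has.
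\item If it has all bulk chunks and no marker, and the contact is a hub, it downloads marker $1$ or marker $2$, each with probability $1/2$. This selects its route.
\item If it has one or two markers, it downloads the next marker on its route, provided the contact has it.
\item If it has three markers, and the contact is a hub holding the fourth, it downloads that marker with probability $p$.
\end{itemize}
In all other cases it does nothing. The nonempty proper initial segments of the two routes are six different sets. A peer can therefore read its route from its profile, and the rule is memoryless. The seed can serve every step, so $\mathbf{0}$ is reachable from every state and the process is irreducible.

The idea is the following. Hubs hold all the bulk chunks, and a hub can leave only by meeting another hub. When hubs are scarce they leave very slowly, which gives a rare bulk chunk time to multiply. The two routes end in different markers, so that peers on each route supply the last chunk of peers on the other. A route is chosen only at a contact that can start either one, which keeps the two routes equally popular in every state.

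Letting peers choose their last chunk at random is the deterministic last chunk rule studied in \cite{nre}, where its two-chunk large system limit is shown to be unstable. The slow final step is what lets our proof go through. It makes hubs play the part of the lingering peers of \cite{zh}. Holding back the last download for this purpose is an idea of \cite{oan}.

We use the following notation.
\begin{itemize}
\item $S$ is the number of peers, $S_i$ the number holding chunk $i$, and $H$ the number of hubs. All three include the seed.
\item $N$ is the number of \emph{collectors}, that is, peers lacking some bulk chunk.
\item $X$ is the number of peers with all bulk chunks and no marker.
\item $G_j$ is the number of peers with one or two markers whose next marker is $j$, and $G=G_1+G_2+G_3+G_4$.
\item $V$ and $W$ are the numbers of peers with marker sets $\{1,2,3\}$ and $\{1,2,4\}$.
\end{itemize}
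Thus $S=1+N+X+G+V+W$ and $H=1+G_3+V+W$. A collector that lacks bulk chunk $i$ downloads it at rate at least $S_i/(kS)$. The other peers move as follows.
\[
\begin{array}{c|c|c|c}
\text{markers held}&\text{number}&\text{next marker}&\text{rate per peer}\\ \hline
\emptyset&X&1\text{ or }2&H/(2S)\text{ for each}\\
\{1\}&G_2&2&S_2/S\\
\{1,2\}&G_3&3&S_3/S\\
\{1,2,3\}&V&4\text{, then leaves}&p(W+1)/S\\
\{2\}&G_4&4&S_4/S\\
\{2,4\}&G_1&1&S_1/S\\
\{1,2,4\}&W&3\text{, then leaves}&p(V+1)/S
\end{array}
\]
A final download and the departure it causes are one transition, which we call a departure.

\begin{defn}
Let $q$ be the generator. The \emph{drift} of a function $f$ of the state is $\Delta f(\mathbf{x})=\sum_{\mathbf{y}\ne\mathbf{x}}q(\mathbf{x},\mathbf{y})(f(\mathbf{y})-f(\mathbf{x}))$. For the process $(\mathbf{x}_u)$ started at $\mathbf{0}$, the \emph{average} of $f$ up to time $t$ is
\[ \av{f}=\frac1t\int_0^t\E f(\mathbf{x}_u)\,du. \]
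\end{defn}

The average is an expectation under a probability measure, so the inequalities of Jensen and H\"older apply to it. All moments of $S$ are finite under this measure, since $S-1$ is at most the number of arrivals. This lets us combine several Lyapunov functions before stability is known. We need three standard facts.

\begin{lem}\label{tool}
(i) If $f\ge0$ is bounded by a polynomial in $S$, then $\av{\Delta f}\ge-f(\mathbf{0})/t$. If $f$ is smallest at $\mathbf{0}$, then $\av{\Delta f}\ge0$.

(ii) If transitions of some kind have total rate $\rho(\mathbf{x})$, and each peer makes at most $j$ of them, then $\av{\rho}\le j\lambda$.

(iii) If $\av{S}\le K$ for all large $t$, then the system is stable and $\E T\le(K-1)/\lambda$.
\end{lem}
\begin{IEEEproof}
The total jump rate is at most $\lambda+S$, so Dynkin's formula applies and gives $t\av{\Delta f}=\E f(\mathbf{x}_t)-f(\mathbf{0})$. This proves (i). For (ii), $t\av{\rho}$ is the expected number of such transitions by time $t$. For (iii), an irreducible process that is not positive recurrent spends a vanishing fraction of time in each finite set $\{S\le s\}$, which would force $\av{S}\to\infty$. The averaging measures therefore converge to the stationary law. The stationary mean of $S$ is at most $K$ by Fatou's lemma, and Little's law gives the bound on $\E T$.
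\end{IEEEproof}

\section{Proof of stability and of the sojourn time bound}\label{proof}

We first show that $\av{N}$ is not much larger than $\lambda k$. We then bound the number of peers that are working on the markers.

Logarithms are natural, and $\theta=1+pk$. We write $y\lesssim z$ if $y\le Cz$ for an absolute constant $C$. The lemmas hold for all $k\ge4$, $\lambda>0$ and $p\in(0,1]$. Inequalities between averages are asserted for all sufficiently large $t$, with a threshold that may depend on the parameters.

Let $d$ be the total departure rate, so that
\begin{equation}\label{d}
 d=\frac{p(2VW+V+W)}{S}.
\end{equation}

\begin{lem}\label{dep}
(i) $d\le pH(H-1)/S$, and $d\le pS_i(S_i-1)/S$ for every bulk chunk $i$.

(ii) For every marker $j$ we have $d\le2pS_j$, and the departures that reduce $S_j$ have total rate at most $p(S_j-1)$.
\end{lem}
\begin{IEEEproof}
Part (i) follows from $S_i\ge H\ge V+W+1$. Next,
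\[ d\le\frac{2p(V+1)(W+1)}{S}\le2p\min(V+1,W+1)\le2pS_j. \]
Finally, each of the $S_j-1$ holders of $j$ other than the seed leaves at rate at most $p$.
\end{IEEEproof}

\subsection{The bulk chunks}

The first step is to show that bulk chunks are seldom rare. The Lyapunov function here has the same purpose as the terms $S/e^{S_i}$ in \cite{oan}.

\begin{lem}\label{common}
There is a number $\delta>0$ with $1/\delta\lesssim\theta\log^3k$ such that the set $\Bad$ of states in which $S_i<\delta S$ for some bulk chunk $i$ satisfies
\[ \av{S\one_{\Bad}}\le\av{S}/k+\lambda. \]
\end{lem}
\begin{IEEEproof}
Fix a bulk chunk $i$ and write $s=S_i$. Let $b=\lceil\log k\rceil$, $L=96b(1+\lambda k)$, and
\[ f=\frac{(S+L)^{b+1}}{(s+b)^b}. \]
We use $e^x-1\le2x$ for $0\le x\le1$. An arrival increases $f$ by at most $4bf/L$. A departure increases it by at most $2bf/(s+b-1)$. A download of $i$ decreases it by at least $bf/(s+2b)$, by Bernoulli's inequality. The $S-s$ peers that lack $i$ are collectors, so these downloads have total rate at least $s(S-s)/(kS)$. With lemma \ref{dep}(i) we obtain
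\begin{equation}\label{ratio}
 \frac{\Delta f}{f}\le\frac1{24k}+\frac{bs}{S}\left(2p-\frac{S-s}{k(s+2b)}\right).
\end{equation}

Suppose that $s+2b\le S/(8\theta)$. Then $S-s\ge7S/8$, and the quotient inside the parentheses is at least $7\theta/k\ge7p$. The last term of (\ref{ratio}) is therefore at most
\[ -\frac57\cdot\frac7{8k}\cdot\frac{bs}{s+2b}\le-\frac5{24k}, \]
and $\Delta f\le-f/(6k)$. In all other states $s+b>S/(16\theta)$, so
\[ f\le g:=(16\theta)^b(S+L)^{b+1}S^{-b}, \]
while (\ref{ratio}) gives $\Delta f\le(\frac1{24k}+2bp)f$. Hence in every state
\[ \Delta f\le-\frac{f}{6k}+\frac{2b\theta}{k}\,g. \]
Since $g\ge1$, lemma \ref{tool}(i) yields $\av{f}\le13b\theta\av{g}$.

To bound $\av{g}$ we need a lower bound on $S$. At time $u$, every peer that has had fewer than $k$ ticks since arriving is still present. The number $Z$ of these peers is Poisson with a mean $\mu$ that tends to $\lambda k$ as $u\to\infty$, and
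\[ \E(1+Z)^{-b}\le b!\,\E\frac1{(Z+1)\cdots(Z+b)}\le\frac{b!}{\mu^b}. \]
Thus $\av{S^{-b}}\le\min\{1,\,2\,b!/(\lambda k)^b\}$, which gives $L^b\av{S^{-b}}\le(384b^2)^b$. Also $g\le(32\theta)^b(S+L^{b+1}S^{-b})$ and $L\le96b(\av{S}+\lambda k)$. So for an absolute constant $C_1$,
\[ \av{f}\le\theta\,(C_1\theta b^2)^b\,(\av{S}+\lambda k). \]

Take $\delta=1/(2e^4C_1\theta b^3)$. If $s<\delta S$, then $s+b\le2bs<2b\delta S$, and so $f\ge S(e^4C_1\theta b^2)^b$. It follows that
\[ \av{S\one_{\{S_i<\delta S\}}}\le\theta e^{-4b}(\av{S}+\lambda k)\le k^{-2}(\av{S}+\lambda k). \]
Summing over the bulk chunks completes the proof.
\end{IEEEproof}

Outside $\Bad$, lemma \ref{common} only guarantees that a contact is useful to a collector with probability $\delta$. We need a probability close to $1$. Fix an integer $m\ge1$. For a set $M$ of $m$ bulk chunks, let $n_M$ be the number of peers that hold no chunk of $M$. Put $n^*=\max_Mn_M$, with $n^*=0$ if $m>k-4$.

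\begin{lem}\label{sets}
\[ \av{n^*\one_{\Bad^c}}\le\frac{2\lambda k}{\delta m}+m\log k. \]
\end{lem}
\begin{IEEEproof}
Assume $m\le k-4$. We use the usual exponential smoothing of a maximum,
\[ f=\log\sum_Me^{n_M},\qquad w_M=e^{n_M-f}. \]
The weights $w_M$ form a probability distribution on at most $k^m$ sets. Its entropy is at most $m\log k$, so
\begin{equation}\label{entropy}
 n^*\le f=\sum_Mw_Mn_M-\sum_Mw_M\log w_M\le\sum_Mw_Mn_M+m\log k.
\end{equation}

An arrival increases every $n_M$, and hence $f$, by exactly $1$. Marker downloads and departures change no $n_M$, because the peers that make them hold all bulk chunks. When a collector with profile $A$ downloads $i$, the count $n_M$ drops by one for each $M$ with $i\in M$ and $M\cap A=\emptyset$. If $w$ is the total weight of these sets, then $f$ changes by
\[ \log\bigl(1-(1-e^{-1})w\bigr)\le-w/2. \]
Outside $\Bad$, each of the $n_M$ peers counted for $M$ downloads each of the $m$ chunks of $M$ at rate at least $\delta/k$. Summing over peers and chunks gives
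\[ \Delta f\le\lambda-\one_{\Bad^c}\,\frac{\delta m}{2k}\sum_Mw_Mn_M. \]
The function $f$ is smallest at $\mathbf{0}$, so $\av{\Delta f}\ge0$. Now apply (\ref{entropy}).
\end{IEEEproof}

\begin{lem}\label{collectors}
\[ \av{N}\le\lambda k+\frac{2\lambda}{\delta}\left(m+\frac km\right)+m\log k+\frac{\av{S}}{k}+\lambda. \]
\end{lem}
\begin{IEEEproof}
Let $N'$ be the number of collectors that lack at least $m$ bulk chunks, and let $N''=N-N'$. Let $r'$ and $r''$ be the total download rates of the two groups. By lemma \ref{tool}(ii), $\av{r'}\le\lambda k$ and $\av{r''}\le\lambda m$.

A collector in the first group fails to download only if its contact has none of the bulk chunks it lacks. There are at most $n^*$ such contacts. Hence $r'\ge N'(1-n^*/S)\ge N'-n^*$. Outside $\Bad$ we also have $r''\ge\delta N''$. In every state, therefore,
\[ N\le r'+r''/\delta+n^*\one_{\Bad^c}+S\one_{\Bad}. \]
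Take averages and use lemmas \ref{common} and \ref{sets}.
\end{IEEEproof}

\subsection{The markers}

Peers may finish the bulk chunks in bursts, and we make no assumption about this stream. The next lemma says that neither markers nor hubs can be too scarce on average. The reason is that they become scarce only slowly, and during that time few peers leave and $S$ grows.

\begin{lem}\label{scarce}
(i) $\lambda\av{\log(S/S_j)}\le16p\av{S}$ for every marker $j$.

(ii) $\lambda\av{\sqrt{S/H}}\le\lambda+31p\av{S}$.
\end{lem}
\begin{IEEEproof}
(i) If $\lambda\le16p$, use $\log(S/S_j)\le S$. Otherwise let $a=4p/\lambda<1/4$ and $f=e^{-aS}/S_j$. Arrivals contribute $-\lambda(1-e^{-a})f\le-\frac72pf$ to the drift. A departure increases $f$ by $(e^a-1)f$, and by a further $e^af/(S_j-1)$ if it reduces $S_j$. No other transition increases $f$. By lemma \ref{dep}(ii), and since $S_jf\le1$,
\[ \Delta f\le-\tfrac72pf+4paS_jf+\tfrac32pf\le-2pf+4pa. \]
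Hence $\av{f}\le3a$. Jensen's inequality, applied to $\log f$ and to $\log S$, gives
\[ \av{\log(S/S_j)}\le a\av{S}+\log(3a\av{S})\le4a\av{S}. \]

(ii) Let $f=1/(SH^3)$. An arrival decreases $f$ by at least $1/(2S^2H^3)$. A departure requires $H\ge2$ and reduces both $S$ and $H$ by one. It multiplies $f$ by at most $(H/(H-1))^4\le1+15/(H-1)$. No other transition increases $f$. By lemma \ref{dep}(i),
\[ \Delta f\le-\frac{\lambda}{2S^2H^3}+\frac{15p}{S^2H^2}. \]
Put $J=\av{S^{-2}H^{-3}}$. Since $H\le S$, we have $S^{-2}H^{-2}\le(S^{-2}H^{-3})^{4/5}$. So
\[ J\le\frac{30p}{\lambda}J^{4/5}+\frac2{\lambda t}, \]
and $J\le(31p/\lambda)^5$ for large $t$. Finally $\sqrt{S/H}=S^{5/6}(S^{-2}H^{-3})^{1/6}$, and H\"older's inequality gives
\[ \av{\sqrt{S/H}}\le\left(\frac{31p\av{S}}{\lambda}\right)^{5/6}\le1+\frac{31p\av{S}}{\lambda}. \]
\end{IEEEproof}

\begin{lem}\label{middle}
$\av{G}\lesssim\lambda+p\av{S}$.
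\end{lem}
\begin{IEEEproof}
Fix a marker $j$ and let $f=S\log(S/S_j)$, which is nonnegative and vanishes at $\mathbf{0}$. An arrival increases $f$ by
\[ \log(S/S_j)+(S+1)\log(1+1/S)\le\log(S/S_j)+2. \]
The peers counted by $G_j$ download $j$ at total rate $G_jS_j/S$. Each such download decreases $f$ by $S\log(1+1/S_j)\ge S/(2S_j)$. A departure that reduces $S_j$ increases $f$ by at most $S/(S_j-1)$. No other transition increases $f$. By lemma \ref{dep}(ii),
\[ \Delta f\le\lambda\log(S/S_j)+2\lambda+pS-G_j/2. \]
Lemma \ref{scarce}(i) now gives $\av{G_j}\le4\lambda+34p\av{S}$.
\end{IEEEproof}

The peers counted by $X$ need a different function. They are served only by hubs, and it takes them at least two downloads to become hubs themselves.

\begin{lem}\label{first}
$\av{X}\lesssim\lambda+p\av{S}$.
\end{lem}
\begin{IEEEproof}
Write $U=G_2$ for the number of peers with marker set $\{1\}$, put $Q=\sqrt{SH}\ge1$, and let
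\[ f=f_1+f_2,\qquad f_1=\frac{S^2}{Q},\qquad f_2=\frac{S^2}{U+2Q}. \]
We go through the transitions.
\begin{itemize}
\item An arrival increases $Q$, so it increases $f$ by at most $3(2S+1)/(2Q)\le\frac92\sqrt{S/H}$.
\item A departure multiplies $Q$ by at least $(H-1)/H$, so it increases $f$ by at most $f/(H-1)$. By lemma \ref{dep}(i), departures contribute at most $pHf/S\le\frac32pQ\le\frac32pS$ to the drift.
\item The step $\{1\}\to\{1,2\}$ reduces $U$ by one and increases $H$ by one. When it is possible we have $H+1\le S$, so $2Q$ increases by at least $\sqrt{S/(H+1)}\ge1$. Thus $f_2$ does not increase. The term $f_1$ decreases by $f_1(1-\sqrt{H/(H+1)})\ge f_1/(4H)$. The total rate of this step is at least $UH/S$, so it contributes at most $-US/(4Q)$.
\item The step $\emptyset\to\{1\}$ has total rate $XH/(2S)$. It decreases $f$ by $S^2/((U+2Q)(U+2Q+1))$, which is at least $S/(12H)$ if $U\le Q$.
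\item The remaining transitions leave $S$ and $U$ unchanged and do not reduce $H$. They do not increase $f$.
\end{itemize}
If $U>Q$, the third item contributes at most $-S/4\le-X/24$. If $U\le Q$, the fourth contributes at most $-X/24$. In both cases
\[ \Delta f\le\tfrac92\lambda\sqrt{S/H}+\tfrac32pS-X/24. \]
Apply lemmas \ref{tool}(i) and \ref{scarce}(ii).
\end{IEEEproof}

It remains to bound the peers that lack one chunk. Here we use the square of an imbalance, as \cite{oan} does for two chunks.

\begin{lem}\label{last}
$\av{V+W}\lesssim\sqrt{\lambda\av{S}/p}+\sqrt p\,\av{S}$.
\end{lem}
\begin{IEEEproof}
Let $D=(G_2+G_3+V)-(G_4+G_1+W)$ be the difference between the numbers of peers on the two routes. It changes, by $\pm1$, only when a peer selects a route or leaves. Route selections have total rate $h=XH/S$, and the two signs are equally likely. Departures caused by contacts other than the seed have the same rate $pVW/S$ on both routes. Only the seed contributes to the drift, and $\Delta D=-p(V-W)/S$. Therefore
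\[ \Delta(D^2)=h+d-\frac{2pD(V-W)}{S}. \]
By lemma \ref{tool}, $\av{h}\le\lambda$, $\av{d}\le\lambda$ and $\av{\Delta(D^2)}\ge0$. Hence $\av{D(V-W)/S}\le\lambda/p$.

Since $|D-(V-W)|\le G$, we have $(V-W)^2\le D(V-W)+GS$. By (\ref{d}), $4VW/S\le2d/p$. Together these give
\[ \av{(V+W)^2/S}\le3\lambda/p+\av{G}\lesssim\lambda/p+p\av{S}, \]
where the last step is lemma \ref{middle}. The claim follows from the Cauchy--Schwarz inequality $\av{V+W}^2\le\av{S}\av{(V+W)^2/S}$.
\end{IEEEproof}

\subsection{The main theorem}

\begin{thm}\label{main}
There are absolute constants $p_0\in(0,1]$ and $C$ with the following property. For all $k\ge4$, $\lambda>0$ and $0<p\le p_0$, the two-route protocol is stable, and for every integer $m\ge1$,
\[ \E T\le k+C\left[\sqrt{\frac kp}+\frac1p+(1+pk)\left(m+\frac km\right)\log^3k+\frac{m\log k}{\lambda}\right]. \]
\end{thm}
\begin{IEEEproof}
Put $\sigma=\av{S}$ and
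\[ R=\lambda\theta\left(m+\frac km\right)\log^3k+m\log k. \]
Note that $R\ge1$, $R\ge\lambda$, and $R\ge\lambda\theta\sqrt k\ge\lambda k\sqrt p$. Adding the bounds of lemmas \ref{collectors}, \ref{middle}, \ref{first} and \ref{last} gives
\begin{equation}\label{total}
 \sigma-1\le\lambda k+\frac{\sigma}{k}+C_2\left(R+\sqrt p\,\sigma+\sqrt{\lambda\sigma/p}\right)
\end{equation}
with an absolute constant $C_2\ge1$. Choose $p_0=1/(4C_2)^2$. Then
\[ \frac{\sigma}{k}\le\frac{\sigma}{4},\qquad C_2\sqrt p\,\sigma\le\frac{\sigma}{4},\qquad C_2\sqrt{\lambda\sigma/p}\le\frac{\sigma}{4}+\frac{C_2^2\lambda}{p}. \]
As $\sigma$ is finite, (\ref{total}) implies $\sigma\lesssim\lambda k+R+\lambda/p$. It follows that
\[ \frac{\sigma}{k}+\sqrt p\,\sigma\lesssim R+\frac{\lambda}{p},\qquad \sqrt{\lambda\sigma/p}\lesssim\lambda\sqrt{k/p}+R+\frac{\lambda}{p}. \]
Substituting these into (\ref{total}), we find that for all large $t$,
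\[ \sigma-1\le\lambda k+C\left(\lambda\sqrt{k/p}+\lambda/p+R\right). \]
The right side does not depend on $t$, so lemma \ref{tool}(iii) completes the proof.
\end{IEEEproof}

\section{Performance}\label{performance}

\subsection{Choice of $p$}

The first two error terms in theorem \ref{main} account for the wait for the last marker, and favor a large $p$. The other two account mainly for the failed contacts of collectors. The third favors a small $p$, which keeps more hubs in the system. The integer $m$ appears only in the analysis.

\begin{cor}\label{tuned}
Let $k\ge4$. With either of the following choices of $p$, the system is stable for all $\lambda>0$, and the stated bound holds with an absolute constant $C$.

(i) If $p=p_0k^{-2/3}(\log k)^{-2}$, then
\[ \E T\le k+Ck^{5/6}\log k\qquad\text{for all }\lambda\ge k^{-1/3}. \]

(ii) If $p=p_0(\log k)/k$, then
\[ \E T\le k+\frac{Ck}{\sqrt{\log k}}\qquad\text{whenever }\lambda k\ge\log^7k. \]
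\end{cor}
\begin{IEEEproof}
Apply theorem \ref{main} with $m=\lceil\sqrt k\rceil$ for (i), and with $m=\lceil\log^5k\rceil$ for (ii).
\end{IEEEproof}

Part (i) is (\ref{headline}). In part (ii), $\lambda k$ is the smallest mean population that any protocol could have. So a swarm whose size is polylogarithmic in $k$ already suffices for an asymptotically optimal download time.

\subsection{Individual peers}

Since the mean is close to a bound that applies to each peer separately, it also controls the distribution of $T$.

\begin{cor}
In the setting of corollary \ref{tuned}(i), $\E|T-k|\lesssim k^{5/6}\log k$. In particular $T/k\to1$ in probability as $k\to\infty$, uniformly in $\lambda\ge k^{-1/3}$.
\end{cor}
\begin{IEEEproof}
Let $\Gamma$ be the time from the peer's arrival to its $k$th tick. It has mean $k$ and variance $k$, and $T\ge\Gamma$. Hence
\[ \E|T-k|\le\E(T-\Gamma)+\E|\Gamma-k|\le\E T-k+\sqrt k. \]
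\end{IEEEproof}

Like the protocols of \cite{oan,oan2}, ours asks peers to decline some useful chunks, and it is pointed out in \cite{bw} that a peer may prefer to disobey. In the setting of corollary \ref{tuned}(i) it has little time to gain. Whatever it does, it needs $k$ ticks, so it can shorten its mean stay by a fraction of at most $O(k^{-1/6}\log k)$.

\section{Conclusions}

For a file of at least four chunks, one sample per contact is enough for stability at every arrival rate, without memory and without altruistic peers. For long files and arrival rates $\lambda\ge k^{-1/3}$, the same rule gives the best possible mean sojourn time up to a factor $1+o(1)$. Neither conclusion requires peers to estimate which chunks are rare.

We have not optimized the constants, including $p_0$, and the bounds are not meant as numerical estimates for files of practical size. We do not claim that the exponent $5/6$ is sharp. The smallest possible order of $\E T-k$, and bounds on the higher moments of $T$ that are uniform in $\lambda$, remain to be found.

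\end{document}
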